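\documentclass[english]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\Sat}{\mathit{Sat}}

\begin{document}

\title{Randomised Reordering of BDDs in Time\\Subquadratic in their Maximum Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
  Since 1994, it has been known how to convert a Binary Decision Diagram (BDD)
  to a given new variable order in time roughly the product of the input and
  output sizes. For BDDs in external memory, an algorithm that is efficient in
  time, space, and I/Os has been posed as an open problem.

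  We give a Monte Carlo algorithm that takes
  $\Ot(n^9\,(C+C')\,C'^{\,0.626})$ time, where $n$ is the number of variables
  and $C$ and $C'$ are the maximum $1$-level cuts of the input and the output.
  To our knowledge, this is the first polynomial improvement on the product
  bound. The gain requires BDDs that are large compared to $n$ and an output
  that is not much larger than the input. If the input's width is at least the
  block size $B$, then the number of I/Os is the time bound divided by $B$.

  Unless $\mathrm{P}=\mathrm{NP}$, the output's cut cannot be predicted in
  polynomial time to within any polynomial. But, given a budget, our algorithm
  reports the width of each output level up to the first one that exceeds it.
  An exponent below $3/2$ for this task would refute the $k$-Cycle Hypothesis.
  Our exponent is $1.626$, and it is arbitrarily close to $3/2$ if the matrix
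  multiplication exponent is $2$.
\end{abstract}

\section{Introduction} \label{sec:introduction}

The size of a Binary Decision Diagram (BDD)~\cite{Bryant1986} can depend
exponentially on the order of its variables. Hence, a BDD package must be able
to change this order: to shrink a BDD, to combine BDDs that were built with
different orders, and to rename variables. Given a BDD with $N$ nodes and a new
order, \emph{reordering} (or \emph{global rebuilding}) asks for the equivalent
BDD in the new order. If that BDD has $N'$ nodes, then the algorithm of
Savick\'y and Wegener~\cite{Savicky1997} finds it in $O(N N' \log N')$ time; see
also \cite{Meinel1994,Tani1994}. This bound dates from 1994 and is still the one
quoted in recent work~\cite{Berkholz2026}.

The product $N N'$ hurts the most for the very large BDDs that are the target of
the external memory package Adiar~\cite{Soelvsten2022}. S{\o}lvsten and van de
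Pol~\cite{Soelvsten2023} showed that Adiar's memory demands are governed by the
\emph{levelised cuts} of its BDDs, and that the cuts of Apply's output can be
predicted from those of its inputs. They meant this to prepare for three more
complex operations: quantification, the relational product, and reordering. The
first two now exist~\cite{Soelvsten2024,Soelvsten2025}. For the third, they ask
in~\cite{Soelvsten2025} whether there is an algorithm that is efficient in time,
space, and I/Os.

Both of the natural approaches are quadratic. One is to move between the two
orders by swapping adjacent levels, as is done during
sifting~\cite{Rudell1993}. Yet, there are BDDs for which every such sequence
passes through a cut that is about the product of the cuts at its two ends
(Section~\ref{sec:limits:swaps}).

The other is to build the output from the top down. Here, one has to decide
which of the candidate nodes on the next level represent the same function. A
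random fingerprint settles this, but each fingerprint costs a sweep through the
input. It is not clear how these sweeps can share any work, since the
assignments that lead to the candidates need not have anything in common.

Instead, we do not evaluate the input on these assignments at all. We compute
sums over exponentially many assignments, chosen such that $k$ sums can be
obtained from about $\sqrt{k}$ sweeps and a matrix product. The unwanted terms
are cancelled by computing the very same sums on the part of the output that has
already been built. The main difficulty is to find sums that single out
individual nodes and that are cheap in \emph{both} variable orders at once.

\subsection{Contributions}

Let $n$ be the number of variables and let $C$ and $C'$ be the maximum $1$-level
cuts of the input and the output. In Section~\ref{sec:reorder}, we show that a
BDD can, with high probability, be reordered in
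\begin{equation*}
  \Ot\big(n^9 \, (C + C') \, C'^{\,0.626}\big)
\end{equation*}
time (Cor.~\ref{cor:main}). This holds for every pair of orders. A cut is at
most linear in the number of nodes. So, if $N' = O(N)$, then this is
$\Ot(n^9 N^{1.626})$, which is polynomially faster than the product bound when
$N$ and $N'$ are comparable and at least $n^{25}$. The result is an asymptotic
one: we have neither optimised the power of $n$ nor implemented the algorithm.

The algorithm can also be run with a budget $K$ on the output's width. It then
stops at the first level that exceeds the budget, and its cost depends on $K$
rather than on $C'$ (Thm.~\ref{thm:main}). In Section~\ref{sec:reorder:io}, we
show that it is I/O-efficient and that space can be traded for time. For
example, if the input's width and the budget are both $W \geq B$, then for any
$0 \leq \delta \leq \tfrac12$ it can run in $n^{O(1)} W^{1+\delta}$ space with
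$n^{O(1)} \Ot(W^{2-0.748\delta}/B)$ I/Os.

In Section~\ref{sec:limits}, we show why the algorithm has this form. Unlike for
Apply, no polynomial-time algorithm bounds $C'$ to within any polynomial, unless
$\mathrm{P}=\mathrm{NP}$. Furthermore, we reduce cycle and clique detection to
reporting the widths of the levels within a budget. For that task, an exponent
below $3/2$ would refute the $k$-Cycle Hypothesis, and any exponent below $2$
yields a clique algorithm that beats exhaustive search.

\section{Preliminaries} \label{sec:preliminaries}

\subsection{Binary Decision Diagrams and their Cuts}

Throughout, BDDs are reduced and ordered, $f : \{0,1\}^n \to \{0,1\}$ has
$n \geq 2$ variables, and logarithms are binary. Given a variable order, a
\emph{level-$j$ subfunction} of $f$ is a function $f_a$ obtained by fixing the
first $j$ variables to some $a \in \{0,1\}^j$. The \emph{width of level $j$} is
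the number of distinct such subfunctions, and the \emph{width} $W$ of $f$ is the
maximum of these over $0 \leq j \leq n$.

As in \cite{Soelvsten2023}, we add an arc that enters the BDD's root from above.
The \emph{$1$-level cut} at $j$ consists of the arcs that cross from above to
below the boundary after the first $j$ variables. The targets of these arcs
represent exactly the level-$j$ subfunctions. Hence, if the BDD has $N$ internal
nodes and its maximum $1$-level cut has size $C$, then
\begin{equation} \label{eq:cut}
  W \;\leq\; C \;\leq\; 2N+1 \;\leq\; 2nW+1 \enspace .
\end{equation}

A \emph{layered diagram} on $m$ ordered variables has its nodes on levels
$0, \dots, m$, all reachable from a single root on level $0$. For
$1 \leq i \leq m$, each node on level $i-1$ reads the $i$th variable and has a
low and a high arc to level $i$. The nodes on level $m$ are the \emph{sinks},
and each carries a value from a field. For a layered diagram $P$, we write
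$P(x)$ for the value of the sink that $x$ leads to. Its width is the size of its
largest level.

The \emph{quasi-reduced} diagram of $f$ is the layered diagram with one node on
level $j$ for each level-$j$ subfunction. It is obtained from the BDD by listing
the targets of each cut in turn, and the BDD is recovered from it by the Reduce
algorithm~\cite{Bryant1986,Arge1995}. Both directions sort and scan $O(W)$
elements a constant number of times per level.

We write $\pi$ for the input's order and $N, C, W$ for its size, cut, and width.
Those of the output are $N', C', W'$. After renaming, the output's order is
$x_1, \dots, x_n$.

\begin{definition} \label{def:problem}
  In \emph{Budgeted Reordering}, one is given a BDD for $f$, a new order, and an
  integer $K \geq 2$. The task is to output the quasi-reduced diagram of $f$ in
  the new order, down to and including the first level with more than $K$ nodes.
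  If there is no such level, then the whole diagram is output. \emph{Width
  Prediction} only asks for the widths of these levels.
\end{definition}

\subsection{Model of Computation}

Time and space are measured on a RAM with words of $O(\log(n+W+K))$ bits, and
$\Ot$ hides factors that are polynomial in this word length. In the I/O
model~\cite{Aggarwal1988}, data is moved between the disk and internal memory in
blocks of $B$ words. We only assume that internal memory holds a sufficiently
large constant number of blocks. Sorting $m \geq B$ words then takes
$O((m/B) \log m)$ I/Os.

All arithmetic is in a prime field $\F = \F_p$ where $p > n^2+1$ fits into a
constant number of words.

\subsubsection{Matrix Multiplication}

Let $\omega(1,2,1)$ be the exponent of multiplying an $s \times s^2$ by an
$s^2 \times s$ matrix over the rationals. It is at least $3$, with equality if
the exponent $\omega$ for square matrices is $2$. Alman et al.~\cite{Alman2024}
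prove that $\omega(1,2,1) \leq 3.250035$. We fix any constant $\gamma$ with
\begin{equation*}
  \omega(1,2,1)/2 - 1 \;<\; \gamma \;<\; 1 \enspace .
\end{equation*}
In particular, $\gamma > 1/2$, and one may take $\gamma = 0.626$. The above
product is then computed in $O(s^{2+2\gamma})$ operations by recursive use of
one fixed bilinear algorithm with rational coefficients. This algorithm is also
valid in $\F_p$ once $p$ exceeds a constant, which we assume. By splitting the
inner dimension into pieces of length $s^2$, an $s \times w$ and a $w \times s$
matrix are multiplied in $O((w+s^2)\, s^{2\gamma})$ time.

\subsubsection{Fingerprints}

Following Blum, Chandra, and Wegman~\cite{Blum1980}, the \emph{fingerprint} of
$g : \{0,1\}^m \to \{0,1\}$ at $\xi \in \F^m$ is
\begin{equation} \label{eq:fingerprint}
  \sum_{x \in \{0,1\}^m} g(x) \prod_{i : x_i = 1} \xi_i \prod_{i : x_i = 0} (1-\xi_i)
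  \enspace .
\end{equation}
This is a polynomial in $\xi$ of degree at most $m$ that agrees with $g$ on
$\{0,1\}^m$. So, two distinct functions have the same fingerprint at a uniformly
random $\xi$ with probability at most $m/p$.

\section{Reordering below the Product of the Cuts} \label{sec:reorder}

Let $G$ be the quasi-reduced diagram of $f$ in the order $\pi$. Suppose that
levels $0, \dots, j-1$ of the output have been built. Give each arc out of level
$j-1$ its own sink, and call the resulting layered diagram $Q$. Its variables
have the indices $S = \{1, \dots, j\}$. Fix a point $\xi \in \F^{n-j}$ and, for
$a \in \{0,1\}^S$, let
\begin{equation*}
  \Phi(a) \triangleq \text{the fingerprint of $f_a$ at $\xi$} \enspace .
\end{equation*}
All assignments that lead to the same sink of $Q$ have the same subfunction and
hence the same value of $\Phi$. To finish level $j$, we need this value for
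every sink. Sections~\ref{sec:reorder:grid} to~\ref{sec:reorder:isolate} provide
the tools to do so, and Section~\ref{sec:reorder:algorithm} combines them.

\subsection{Evaluating a Diagram on a Grid} \label{sec:reorder:grid}

A \emph{product weight} is a function $\lambda(x) = \prod_i \lambda_i(x_i)$ with
factors $\lambda_i : \{0,1\} \to \F$. For a single product weight, the sum
$\sum_x P(x) \lambda(x)$ takes one sweep through $P$. Many of them can share
their sweeps if they can be split along a $1$-level cut.

\begin{definition}
  A family $(\lambda^{y,z})$ of product weights, where $y$ and $z$ each range
  over $s$ values, is an \emph{$s$-grid} for a variable order if the order can
  be split into a prefix whose factors do not depend on $z$ and a suffix whose
  factors do not depend on $y$.
\end{definition}

\begin{lemma} \label{lem:grid}
  Let $P$ be a layered diagram of width at most $w$ on at most $n$ variables.
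  Given the factors of an $s$-grid for its order, all $s^2$ sums
  $\sum_x P(x) \lambda^{y,z}(x)$ are computable in
  $O(nws + (w+s^2)\, s^{2\gamma})$ time.
\end{lemma}
\begin{proof}
  Let $t$ be a node on the level between the prefix and the suffix. Let $U[y,t]$
  be the total weight of the assignments to the prefix that lead to $t$. Let
  $V[t,z]$ be the sum, over all assignments to the suffix, of their weight times
  the value they reach from $t$. The sums in question are the entries of $UV$.
  Each row of $U$ takes one top-down sweep and each column of $V$ one bottom-up
  sweep, and a sweep takes $O(nw)$ time.
\end{proof}

\subsection{Hashing along Two Cuts} \label{sec:reorder:hash}

Let $A \subseteq \{0,1\}^S$ be an arbitrary set of $k \geq 1$ assignments. We
want a hash function that tells the members of $A$ apart, and of which about
half of the bits depend only on the variables above a cut and half only on those
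below. This has to hold for a cut in $G$ and for a cut in $Q$ simultaneously.

Two \emph{pivots} $u, v \in S$, which may be equal, divide
$S \setminus \{u,v\}$ into four \emph{quadrants} $S_{\alpha\beta}$. Here,
$\alpha = 0$ for the variables that precede $x_u$ in $\pi$ and $\alpha = 1$ for
those that follow it. Similarly, $\beta = 0$ for indices below $v$ and
$\beta = 1$ for those above. Let
\begin{equation*}
  \mu \triangleq \lceil \tfrac12 \log k \rceil + 1
  \qquad \text{and} \qquad
  q \triangleq \lceil \log (900 n^2) \rceil \enspace .
\end{equation*}

\begin{definition}
  A \emph{shape} consists of two pivots $u,v$ and an integer
  $0 \leq r \leq \mu$. A \emph{random hash} of this shape is the $\F_2$-linear
  map
  \begin{equation*}
    h(x) = \big(x_u,\ x_v,\ Hx,\ H_{00}x_{S_{00}},\ H_{01}x_{S_{01}},\
    H_{10}x_{S_{10}},\ H_{11}x_{S_{11}}\big) \enspace ,
  \end{equation*}
  where the five matrices are independent and uniformly random. $H$ has $q$
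  rows, $H_{00}$ and $H_{11}$ have $r$ rows, and $H_{01}$ and $H_{10}$ have
  $\mu - r$ rows.
\end{definition}

\begin{figure}[ht!]
  \centering
  \begin{tabular}{r||c|c}
    & before $x_v$ in $Q$ & after $x_v$ in $Q$ \\ \hline \hline
    before $x_u$ in $G$ & $S_{00}$: $r$ bits & $S_{01}$: $\mu-r$ bits \\ \hline
    after $x_u$ in $G$ & $S_{10}$: $\mu-r$ bits & $S_{11}$: $r$ bits
  \end{tabular}
  \caption{The hash bits spent on each quadrant. Every row and every column adds
    up to $\mu$.}
  \label{fig:shape}
\end{figure}

A hash value has $d = 2 + q + 2\mu$ bits, so $2^\mu = \Theta(\sqrt{k})$ and
$2^d = O(n^2 k)$. There are at most $n^2(\mu+1)$ shapes. Different members of
$A$ may need different shapes, but a constant fraction of them are served by at
least one.

\begin{lemma} \label{lem:separate}
  Draw one random hash of each shape. Call $a \in A$ \emph{separated} if, for at
  least one of these hashes, no other member of $A$ has the same hash value as
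  $a$. The expected number of separated members is at least $k/4$.
\end{lemma}
\begin{proof}
  For $a \in A$ and $0 \leq i \leq j$, let $A_i(a)$ be the members of $A$ that
  agree with $a$ on $x_1, \dots, x_i$. For $I \subseteq S$, define
  \begin{equation*}
    \rho_I(a) \triangleq \sum_{i \in I} \log \frac{\abs{A_{i-1}(a)}}{\abs{A_i(a)}}
    \enspace .
  \end{equation*}
  All terms are non-negative and $\rho_S(a) = \log k$.

  An \emph{$I$-fibre} is a maximal subset of $A$ whose members agree outside of
  $I$. We claim that every $I$-fibre $\Psi$ satisfies
  \begin{equation} \label{eq:kraft}
    \sum_{a \in \Psi} 2^{-\rho_I(a)} \leq 1 \enspace .
  \end{equation}
  To see this, generate the bits $x_1, \dots, x_j$ in turn. For $i \notin I$,
  take the value that is common to $\Psi$. For $i \in I$, take the $i$th bit of
  a uniformly random member of $A$ among those that agree with the bits
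  generated so far, and stop if there is none. Each $a \in \Psi$ is generated
  with probability $2^{-\rho_I(a)}$, which proves \eqref{eq:kraft}.

  Call $a$ \emph{$I$-crowded} if its $I$-fibre has more than
  $30n^2 \cdot 2^{\rho_I(a)}$ members. By \eqref{eq:kraft}, a fibre $\Psi$
  contains at most $\abs{\Psi}/(30n^2)$ such members, and so $A$ contains at
  most $k/(30n^2)$. At most $15n^2$ sets $I$ are a union of one or more of the
  quadrants of some pair of pivots. Hence, at least $k/2$ members of $A$ are not
  $I$-crowded for any of these sets. It suffices to show that each such $a$ is
  separated with probability at least $1/2$.

  We first choose a shape for $a$. Add up the terms of $\rho_S(a)$ in the order
  $\pi$, and let $u$ be the first index at which the sum reaches
  $\tfrac12 \log k$. Define $v$ in the same way for the order $1, \dots, j$.
  Write $\rho_{\alpha\beta}$ for $\rho_{S_{\alpha\beta}}(a)$. The terms strictly
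  before a pivot add up to at most $\tfrac12 \log k$, and so do the terms
  strictly after it. That is, each row and each column of the $2 \times 2$
  matrix $(\rho_{\alpha\beta})$ has a sum of at most $\tfrac12 \log k$. Any
  diagonal entry shares a row or a column with any off-diagonal entry, so
  \begin{equation*}
    \max(\rho_{00}, \rho_{11}) + \max(\rho_{01}, \rho_{10}) \leq \tfrac12 \log k
    \enspace .
  \end{equation*}
  Let $r = \lceil \max(\rho_{00}, \rho_{11}) \rceil$. Then $0 \leq r \leq \mu$
  and $\mu - r \geq \max(\rho_{01}, \rho_{10})$. In the hash $h$ of shape
  $(u,v,r)$, each $H_{\alpha\beta}$ therefore has at least $\rho_{\alpha\beta}$
  rows.

  Now, consider another $a' \in A$. If it differs from $a$ on a pivot, then
  $h(a') \neq h(a)$. Otherwise, let $I$ be the union of those quadrants in which
  the two differ. The matrix $H$ and the matrices of these quadrants are each
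  applied to a non-zero difference, so $h(a') = h(a)$ has probability at most
  $2^{-q-\rho_I(a)}$. Furthermore, $a'$ is in the $I$-fibre of $a$, which has at
  most $30n^2 \cdot 2^{\rho_I(a)}$ members. Summing over the at most $15$
  choices of $I$, the probability of any collision with $a$ is at most
  $450n^2 \cdot 2^{-q} \leq 1/2$.
\end{proof}

\subsection{Isolating the Cheapest Assignments} \label{sec:reorder:isolate}

Lem.~\ref{lem:separate} concerns a small set of assignments, whereas a sink of
$Q$ may be reached by exponentially many. To bridge this gap, we give each
$i \in S$ an independent and uniformly random \emph{cost}
$\kappa_i \in \{1, \dots, n\}$, and let $\kappa(a) = \sum_i \kappa_i a_i$. The
following is a variant of the Isolation Lemma~\cite{Mulmuley1987}, and its proof
is that of Ta-Shma~\cite{TaShma2015}.

\begin{lemma} \label{lem:isolate}
  For $i \leq j$ and a non-empty $X \subseteq \{0,1\}^i$, the expected number of
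  cheapest members of $X$ is less than $3$.
\end{lemma}
\begin{proof}
  Suppose $a$ is cheapest under $\kappa \in \{1,\dots,n\}^i$, and let $a' \in X$
  be another member. Since costs are positive, the ones of $a'$ are not a subset
  of the ones of $a$. Lower the cost of every position where $a$ is $1$ by one.
  If some such position is $0$ in $a'$, then the cost of $a$ drops by more than
  that of $a'$. Otherwise, both drop by the same amount, and $a'$ was strictly
  more expensive to begin with. So, $a$ is the unique cheapest member under
  $\kappa - a \in \{0,\dots,n\}^i$. It follows that
  $(\kappa, a) \mapsto \kappa - a$ is injective, and the expectation is at most
  $(n+1)^i/n^i < 3$.
\end{proof}

We can now define the sums that the algorithm computes. For a cost
$0 \leq \ell \leq n^2$ and a hash $h$, the \emph{bucket sums} are
\begin{equation*}
  Z_G(\eta) \triangleq \sum_{\substack{x \in \{0,1\}^S \\ \kappa(x) = \ell,\ h(x) = \eta}} \Phi(x)
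  \qquad \text{and} \qquad
  Z_Q(\eta) \triangleq \sum_{\substack{x \in \{0,1\}^S \\ \kappa(x) = \ell,\ h(x) = \eta}} Q(x)
\end{equation*}
for $\eta \in \F_2^d$, where the sinks of $Q$ may carry any values from $\F$.

\begin{lemma} \label{lem:buckets}
  Let $G$ and $Q$ have width at most $w$. For a given $\ell$ and a given hash of
  any shape, all bucket sums are computable in
  $\Ot\big(n^4 (nw\sqrt{k} + (w+k)\,k^\gamma)\big)$ time.
\end{lemma}
\begin{proof}
  Since $p > n^2+1$, the Vandermonde matrix of the points
  $\theta = 1, \dots, n^2+1$ is invertible. Its inverse provides coefficients
  $c_\theta$ such that, for $0 \leq i \leq n^2$, the sum
  $\sum_\theta c_\theta \theta^i$ is $1$ if $i = \ell$ and $0$ otherwise. They
  are the degree-$\ell$ coefficients of the Lagrange polynomials, which take
  $O(n^4)$ field operations and $O(n^2)$ space to compute one after another.

  Consider the Walsh--Hadamard transform
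  $\hat{Z}_G(\zeta) = \sum_\eta (-1)^{\zeta \cdot \eta} Z_G(\eta)$. With $e_i$
  the $i$th unit vector, the linearity of $h$ and $\kappa$ gives
  \begin{equation} \label{eq:transform}
    \hat{Z}_G(\zeta)
    = \sum_\theta c_\theta \sum_{x \in \{0,1\}^S} \Phi(x)
      \prod_{i \in S} \Big( \theta^{\kappa_i} (-1)^{\zeta \cdot h(e_i)} \Big)^{x_i}
    \enspace .
  \end{equation}
  The same holds for $\hat{Z}_Q$ with $Q(x)$ in place of $\Phi(x)$. After
  expanding $\Phi$ with \eqref{eq:fingerprint}, the inner sum is the sum of $G$
  against a product weight on all $n$ variables. The factors of the variables
  outside of $S$ depend only on $\xi$.

  Write $\zeta = (\zeta_*, \zeta_{00}, \zeta_{01}, \zeta_{10}, \zeta_{11})$,
  where $\zeta_*$ corresponds to the first $2+q$ bits of the hash. Fix $\theta$
  and $\zeta_*$, for which there are $O(n^4)$ choices. The factors of the pivots
  are then fixed, and the factor of each $i \in S_{\alpha\beta}$ depends only on
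  $\zeta_{\alpha\beta}$. Hence (cf.\ Fig.~\ref{fig:shape}), the weights form
  \begin{itemize}
  \item a $2^\mu$-grid for $G$, split at $x_u$, with
    $y = (\zeta_{00}, \zeta_{01})$ and $z = (\zeta_{10}, \zeta_{11})$, and
  \item a $2^\mu$-grid for $Q$, split at $x_v$, with
    $y = (\zeta_{00}, \zeta_{10})$ and $z = (\zeta_{01}, \zeta_{11})$.
  \end{itemize}
  So, $O(n^4)$ applications of Lem.~\ref{lem:grid} with $s = \Theta(\sqrt{k})$
  provide both transforms in their entirety. Since $p$ is odd, they can be
  inverted in $O(d\,2^d) = \Ot(n^2 k)$ time.
\end{proof}

\subsection{The Reordering Algorithm} \label{sec:reorder:algorithm}

\begin{lemma} \label{lem:level}
  If $Q$ has width at most $K$, then the value of $\Phi$ at every sink of $Q$ is
  computable, without error, in $\Ot(n^8 (W+K) K^\gamma)$ expected time.
\end{lemma}
\begin{proof}
  We first draw the costs and list, for every node of $Q$, all of the cheapest
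  assignments that lead to it. A prefix of a cheapest assignment is itself
  cheapest for the node it leads to. So, the list for a level is obtained from
  the previous one by extending each entry with both bits, sorting by node and
  cost, and keeping the cheapest entries of each node. We start over with new
  costs if the list of any level has more than $12nK$ entries, or if that of the
  last level has more than $12K$. By Lem.~\ref{lem:isolate} and Markov's
  inequality, this happens with probability at most
  $n \cdot \tfrac{3}{12n} + \tfrac{3}{12} = \tfrac12$. Each attempt takes
  $\Ot(n^3 K)$ time. Let $L$ be the list of the last level.

  Initially, all sinks are \emph{unresolved} and carry the value $0$. A sink is
  \emph{resolved} once it has been given its value of $\Phi$. For
  $\ell = 0, 1, \dots, n^2$, we repeat the following round until the set $A$ is
  empty.
  \begin{enumerate}
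  \item Let $A$ be the assignments in $L$ that have cost $\ell$ and lead to an
    unresolved sink, and let $k = \abs{A}$.
  \item For each shape, draw a random hash $h$ and compute its bucket sums for
    the cost $\ell$. For each $a \in A$ whose hash value is unique within $A$,
    record $Z_G(h(a)) - Z_Q(h(a))$ for the sink that $a$ leads to.
  \item Resolve every sink for which a value was recorded, using that value.
  \end{enumerate}

  We show by induction that all recorded values are correct. During a round for
  $\ell$, every sink that can be reached at a cost below $\ell$ is already
  resolved. Consider any $x \in \{0,1\}^S$ with $\kappa(x) = \ell$. If $x$ leads
  to a resolved sink, then $\Phi(x) - Q(x) = 0$. If not, then $x$ is a cheapest
  assignment for its sink, so $x \in A$ and $\Phi(x) - Q(x) = \Phi(x)$. Hence,
  \begin{equation*}
    Z_G(\eta) - Z_Q(\eta) = \sum_{a \in A :\, h(a) = \eta} \Phi(a) \enspace ,
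  \end{equation*}
  and the value recorded for $a$ is $\Phi(a)$. Every sink has an assignment in
  $L$, so all sinks are resolved in the end.

  As $k \leq 12K$, Lem.~\ref{lem:buckets} bounds the time for a round over all
  $\Ot(n^2)$ shapes by
  \begin{equation} \label{eq:round}
    \Ot\big(n^6 (W+K)\big) \cdot \big(n\sqrt{k} + k^\gamma\big) \enspace .
  \end{equation}
  This also covers hashing $A$ and updating the sinks. Let $k_\ell$ be the
  number of assignments in $L$ of cost $\ell$. All separated members leave $A$
  at the end of a round. So, by Lem.~\ref{lem:separate}, the expected size of
  $A$ after $i$ rounds for $\ell$ is at most $(3/4)^i k_\ell$. The bound
  \eqref{eq:round} is concave and increasing in $k$. By Jensen's inequality and
  a geometric series, all rounds for $\ell$ together take the expected time
  \eqref{eq:round} with $k = k_\ell$, up to a constant factor. Finally, the
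  $n^2+1$ numbers $k_\ell$ add up to at most $12K$. Concavity and
  $\gamma > 1/2$ then give $\sum_\ell \sqrt{k_\ell} = O(n\sqrt{K})$ and
  $\sum_\ell k_\ell^\gamma = O(nK^\gamma)$, from which the claim follows.
\end{proof}

Applying this to each level in turn, we obtain our main result.

\begin{theorem} \label{thm:main}
  For every constant $c \geq 1$, Budgeted Reordering of a BDD with $n$ variables
  and width $W$ is solvable in
  \begin{equation*}
    \Ot\big(n^9 \, (W+K) \, K^{\gamma}\big)
  \end{equation*}
  time by a randomised algorithm that fails with probability at most
  $(n+W+K)^{-c}$. One may take $\gamma = 0.626$.
\end{theorem}
\begin{proof}
  Compute $G$ and let $\varepsilon = (n+W+K)^{-c}$. Choose a prime
  $p = \Theta(n^2K^2/\varepsilon)$ that is at least $6n^2K^2/\varepsilon$ and
  large enough for the bilinear algorithm. Random sampling finds one in $\Ot(1)$
  time, except with probability $\varepsilon/3$.

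  Start with the root. For $j = 1, \dots, n$, form the diagram $Q$, which has
  width at most $2K$, and draw a fresh $\xi \in \F^{n-j}$. Compute $\Phi$ at all
  sinks with Lem.~\ref{lem:level}, and merge the sinks with equal values to
  obtain level $j$. Stop if it has more than $K$ nodes. For $j = n$, the
  fingerprints are the values of $f$ and so provide the two terminals.

  If all earlier levels are correct, then level $j$ is only wrong if two of at
  most $2K$ distinct subfunctions have the same fingerprint. Across all levels,
  this has probability at most $n \cdot 2K^2 \cdot n/p \leq \varepsilon/3$. To
  make the time bound hold in the worst case, we restart a call to
  Lem.~\ref{lem:level} whenever it exceeds twice the bound on its expected time.
  We give up after $\lceil \log(3n/\varepsilon) \rceil$ such attempts on the
  same level, which adds at most $\varepsilon/3$ to the failure probability.
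\end{proof}

\begin{corollary} \label{cor:main}
  For every constant $c \geq 1$, there is a randomised algorithm that, given a
  BDD and a new order, with probability at least $1 - (n+N)^{-c}$ outputs the
  BDD in the new order within $\Ot(n^9 \, (C+C') \, C'^{\,0.626})$ time. It does
  not need to know $C'$.
\end{corollary}
\begin{proof}
  Run Thm.~\ref{thm:main} with the constant $2c+1$ and $K = 2, 4, 8, \dots$
  until it returns a whole diagram, and then reduce it. The probability that any
  run fails is at most
  $\sum_{i \geq 1} (n+W+2^i)^{-2c-1} \leq (n+W)^{-2c} \leq (n+N)^{-c}$.
  Otherwise, the last run has $K \leq 2W'$ and dominates the running time. By
  \eqref{eq:cut}, $W \leq C$ and $W' \leq C'$.
\end{proof}

\subsection{Reordering in External Memory} \label{sec:reorder:io}

The matrices $U$ and $V$ in Lem.~\ref{lem:grid} have up to
$\Theta((W+K)\sqrt{K})$ entries. If this is too much, then a grid can be
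processed in smaller tiles. In either case, no random access into a diagram is
needed.

\begin{theorem} \label{thm:io}
  Let $1 \leq \tau \leq \sqrt{K}$ be an integer and
  $T = n^9 (W+K) K / \tau^{2-2\gamma}$. With the failure probability of
  Thm.~\ref{thm:main}, Budgeted Reordering is solvable in $\Ot(T)$ time and
  $O((n^2 + \tau)(W+K))$ space. If $W + K \geq B$, then the same algorithm uses
  $\Ot(T/B)$ I/Os.
\end{theorem}
\begin{proof}
  \emph{Time.} Grids with side $2^\mu \leq \tau$ are handled as before. Their
  cost is within $\Ot(T)$, since $K^\gamma \leq K/\tau^{2-2\gamma}$. A larger
  grid is covered by $O(k/\tau^2)$ many $\tau$-grids. By Lem.~\ref{lem:grid},
  each of these takes $O((W+K)(n\tau + \tau^{2\gamma}))$ time, which adds up to
  $O(n (W+K) k/\tau^{2-2\gamma})$. A round has $\Ot(n^6)$ grids, and the
  expected sum of $k$ over all rounds of a level is $O(K)$. So, the $n$ levels
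  stay within $\Ot(T)$.

  \emph{Space.} The two diagrams take $O(n(W+K))$ words. The lists of
  assignments, the coefficients $c_\theta$, and the bucket sums of one hash take
  $O(n^2K)$ words. One tile takes $O((W+K)\tau)$ words, which includes the
  workspace of a depth-first matrix multiplication.

  \emph{I/Os.} The sweeps of a tile are run together. Advancing them by one
  level is a constant number of sorts and scans of records that consist of a
  node, a grid index, and a value. Each of the $d$ stages of a Walsh--Hadamard
  transform is also a sort and a scan. So are the extension of the lists, the
  search for unique hash values, and the updating and merging of sinks. The time
  analysis allows each of these steps to have at least $W+K \geq B$ words, so
  each costs its time bound divided by $B$, up to logarithmic factors. For the
  same reason, drawing a hash and computing the $c_\theta$ are within the bound
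  even at one I/O per operation.

  For a matrix product, we sort the operands into the block order of the
  recursion, as in \cite{Frigo1999}. A recursive call on $m \geq B$ words then
  makes $O(1)$ scans of $O(m)$ contiguous words and has $O(1)$ children. A call
  on fewer than $B$ words fits into internal memory, and if even the outermost
  calls are this small, then their operands are read in one scan. Hence, the
  products also take their time bound divided by $B$.
\end{proof}

With $\tau = \lfloor \sqrt{K} \rfloor$, the time is that of
Thm.~\ref{thm:main}. In particular, if $W \geq B$, then the number of I/Os in
Cor.~\ref{cor:main} is its time bound divided by $B$. Notice that the space
bound is known before the algorithm starts, as it only depends on the input and
the budget.

\section{Limits on Prediction and Reordering} \label{sec:limits}

\subsection{Predicting the Cut without a Budget} \label{sec:limits:np}

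For Apply, the cut of the output is at most the product of the cuts of the two
inputs~\cite{Soelvsten2023}. One may hope for a useful bound of this kind for
reordering too. Yet, there is none that can be computed efficiently, even with
access to the entire input.

\begin{proposition} \label{prop:np}
  Let $\varepsilon > 0$. Unless $\mathrm{P} = \mathrm{NP}$, no polynomial-time
  algorithm computes, from a BDD and a new order, a number $D$ with
  $C' \leq D \leq (C')^{n^{1/2-\varepsilon}}$.
\end{proposition}
\begin{proof}
  Take a graph with $\nu$ vertices whose largest independent set has size
  $\alpha \geq 1$. By adding vertices that are adjacent to all others, we may
  assume that $\nu$ is a large power of two. Use a variable $y_v$ for each
  vertex $v$, variables $z_{v,i}$ for $1 \leq i \leq \nu$, and $2 \log \nu$
  selector variables that name a pair $(v,i)$. So, $n \leq 2\nu^2$. If the
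  selector names $(v,i)$, then let $f$ have the value
  \begin{equation*}
    z_{v,i} \wedge y_v \wedge \bigwedge_{u \text{ adjacent to } v} \neg y_u
    \enspace .
  \end{equation*}
  With the selector first, the BDD has polynomial size and is easily built.

  The new order is $y$, then $z$, then the selector. For a fixed $y$, the
  vertices $v$ with $y_v = 1$ and no neighbour set to $1$ form an independent
  set. Only their at most $\nu\alpha$ variables $z_{v,i}$ matter, so
  $W' \leq \nu^2 \cdot 2^{\nu + \nu\alpha}$. Conversely, if $y$ describes a
  largest independent set, then all $2^{\nu\alpha}$ assignments to these
  variables give different subfunctions. With \eqref{eq:cut}, we get
  $\nu\alpha \leq \log C' \leq 3\nu\alpha$. Hence, $(\log D)/\nu$ approximates
  $\alpha$ within a factor of $O(\nu^{1-2\varepsilon})$. It is NP-hard to
  approximate $\alpha$ within $\nu^{1-\delta}$ for every
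  $\delta > 0$~\cite{Zuckerman2007}.
\end{proof}

\subsection{Reordering by Swaps} \label{sec:limits:swaps}

\begin{proposition} \label{prop:swaps}
  For every $t \geq 2$, there is a function on $24t$ variables with width at
  most $2^t+1$ in two orders, such that every sequence of adjacent swaps from
  one to the other passes through an order with width at least $4^{t-2}$.
\end{proposition}
\begin{proof}
  There is a $t \times 12t$ matrix $R$ over $\F_2$ in which any $6t$ columns
  have rank at least $t-1$. Indeed, in a random matrix each column is orthogonal
  to a given $2$-dimensional subspace with probability $1/4$. By Hoeffding's
  inequality, $6t$ or more columns are so with probability at most
  $\exp(-3t/2) < 4^{-t}$, and there are fewer than $4^t$ such subspaces.

  Let $f(x,y)$ be true if and only if $Rx = 0$ and $Ry = 0$. Its width is at
  most $2^t+1$ both with $x$ before $y$ and with $y$ before $x$. A swap changes
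  the number of $x$-variables in the first half of the order by at most one. So,
  at some point, the first half consists of $6t$ variables of each kind. The
  columns of the fixed and of the remaining $x$-variables span two spaces that
  have at least $2^{t-2}$ vectors in common, and similarly for $y$. Each pair of
  such vectors occurs as the partial sums of some assignment to the first half.
  The corresponding subfunctions are satisfiable and pairwise disjoint, and
  hence distinct.
\end{proof}

On these instances, $n = O(t)$. Any method based on swaps has to build a BDD
with $\Omega(4^t)$ nodes, whereas Cor.~\ref{cor:main} takes $\Ot(2^{1.626t})$
time.

\subsection{The Exponent of Width Prediction} \label{sec:limits:exponent}

For a function $g(x,y)$, let $\Sat(g)$ be the set of assignments to $x$ for
which some $y$ makes $g$ true.

\begin{lemma} \label{lem:projection}
  Let $g(x,y)$ be given by a layered diagram of width $w$ on $m$ variables, of
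  which $b$ (in any positions) form $x$, and let $X \subseteq \{0,1\}^b$.
  Whether $X$ intersects $\Sat(g)$ can be decided from two instances of Width
  Prediction with $O(m)$ variables, width $O(w + \abs{X})$, and budget
  $2^{b+1}$.
\end{lemma}
\begin{proof}
  Add a variable $x_0$ at the top and a variable $z_i$ directly after each
  $x_i$. The function $\neg x_0 \wedge g(x,y) \wedge (z = x)$ has width at most
  $2w+1$. Let the new order begin with $x_0$ and $x$. None of the levels
  $0, \dots, b+1$ exceeds the budget. Level $b+1$ has the constant $0$ and,
  because of $z$, one distinct subfunction for each member of $\Sat(g)$. Its
  width therefore reveals $\abs{\Sat(g)}$.

  Next, let $g'$ use a new $y$-variable at the top to choose between $g$ and a
  trie for $x \in X$. It has width at most $w + \abs{X} + 1$ and
  $\Sat(g') = \Sat(g) \cup X$. The two sets intersect if and only if
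  $\abs{\Sat(g')} < \abs{\Sat(g)} + \abs{X}$.
\end{proof}

\begin{theorem} \label{thm:lower}
  Suppose Width Prediction is solvable with bounded error in
  $n^{O(1)} (W+K)^{\chi}$ time for some $\chi \geq 1$. Then, with bounded error,
  \begin{enumerate}
  \item for every fixed $k \geq 3$, a $k$-cycle in a directed graph with $m$
    arcs can be detected in $m^{\chi + 1/2} \log^{O(1)} m$ time, and
  \item for every fixed $k \geq 1$, a $2k$-clique in a graph with $\nu$ vertices
    can be detected in $\nu^{(k+1)\chi} \log^{O(1)} \nu$ time.
  \end{enumerate}
\end{theorem}
\begin{proof}
  In both cases, the diagrams have logarithmically many variables and are built
  in time near-linear in the bound on their width. The error of each call is
  made negligible by repetition.

  \emph{Cycles.} Remove all isolated vertices and colour the remaining ones at
  random with $1, \dots, k$, as in \cite{Alon1995}. A given $k$-cycle has the
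  colours $1, \dots, k$ in this order with constant probability. Let $s$ be the
  power of two in $[\sqrt{m}, 2\sqrt{m})$, and divide the vertices of colour $1$
  into $O(\sqrt{m})$ groups of size at most $s$. For each group, let $g$ read
  the index $x'$ of a vertex in the group, then the names $y_2, \dots, y_k$ of
  vertices with colours $2, \dots, k$, and finally another index $x''$ in the
  group. It is true if each of these vertices has an arc to the next.

  The diagram only has to remember the current vertex and the part of the next
  name or index that has been read, and only while this part matches one of its
  outgoing arcs. So, its width is $O(m)$. A correctly coloured cycle passes
  through the group if and only if $\Sat(g)$ contains a pair $(x', x'')$ with
  $x' = x''$. Lem.~\ref{lem:projection} decides this with the budget
  $2s^2 = O(m)$.

  \emph{Cliques.} Let $g$ read the names $y_1, \dots, y_k$ and then the names
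  $x_1, \dots, x_k$ of vertices. It is true if the $y_i$ form a $k$-clique and
  every $x_i$ is adjacent to all of them. The diagram has to remember $y$ and
  only one $x_i$ at a time, so its width is $O(\nu^{k+1})$. Let $X$ be the
  $k$-tuples that form a $k$-clique. There is a $2k$-clique if and only if $X$
  intersects $\Sat(g)$, and the budget is $O(\nu^k)$.
\end{proof}

The $k$-Cycle Hypothesis~\cite{Ancona2019} implies that there is no
$\varepsilon > 0$ for which $k$-cycles can be detected in
$O(m^{2-\varepsilon})$ time for all fixed $k$. Under it, $\chi \geq 3/2$.
Thm.~\ref{thm:main} achieves every $\chi > \omega(1,2,1)/2$, so the two bounds
meet if $\omega = 2$. Furthermore, any $\chi < 2$ beats the exhaustive search
for large cliques by a polynomial factor. To our knowledge, this has only been
achieved with algebraic methods such as fast matrix multiplication, which
suggests that our use of it is hard to avoid.

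Two reservations apply. First, other hypotheses of this kind have recently been
refuted, e.g.\ in \cite{Alman2026}; Thm.~\ref{thm:lower} itself does not depend
on any of them. Second, the outputs in these reductions may be large further
down. So, Thm.~\ref{thm:lower} limits Thm.~\ref{thm:main}, but it does not rule
out a faster version of Cor.~\ref{cor:main}.

\section{Conclusion} \label{sec:conclusion}

Reordering a BDD does not have to cost the product of the input's and the
output's cuts. With randomisation, and up to a polynomial in the number of
variables, the exponent in the larger of the two cuts drops from $2$ to $1.626$.
The algorithm consists of sorting, scanning, and matrix multiplication, and so
carries over to external memory. The output's cut is NP-hard to predict, but
with a budget the algorithm's own demands on time, space, and I/Os are known in
advance.

\subsection{Related and Future Work}

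Output-sensitive reordering is due to Savick\'y and Wegener~\cite{Savicky1997},
Meinel and Slobodov\'a~\cite{Meinel1994}, and Tani and Imai~\cite{Tani1994}, and
we keep the top-down construction of this line of work. The algorithm in
\cite{Savicky1997} is deterministic and needs only $O(N+N')$ space. It remains
the better one when $n$ is not small compared to the widths, or when the output
is far larger than the input. Recently, Berkholz, Micun, and
Razgon~\cite{Berkholz2026} and de Colnet and Szeider~\cite{Colnet2026} extended
output-polynomial restructuring to tree decision diagrams. The latter also give
a small example where local changes must exceed the width at both ends, in the
spirit of Prop.~\ref{prop:swaps}.

Several of our tools are borrowed. Splitting many evaluations into two halves
that are joined by a matrix product is the method of Brent and
Kung~\cite{Brent1978}; it leads to the same exponent in the multipoint
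evaluation of N\"usken and Ziegler~\cite{Nuesken2004}. Hashing the parts of a
string separately, at rates given by a chain rule, is the idea behind
Slepian--Wolf coding~\cite{Slepian1973}. Weights that isolate a basis are used
for identity testing of read-once oblivious branching programs
in~\cite{Agrawal2015}. Reading off singleton buckets and subtracting them is
standard in sparse recovery, e.g.\ \cite{Goodrich2011}. What we add is a hash
that is balanced in two orders at once, and the use of the partial output to
cancel all but the cheapest assignments.

The main open question is whether reordering is possible in near-linear time
when the entire output is small. It would also be of interest to remove the
randomisation, to obtain subquadratic time in linear space, and to extend the
result to tree decision diagrams. Any use in practice first requires a much
smaller dependence on $n$.

\subsection{Applicability Beyond BDDs}

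Thms.~\ref{thm:main} and~\ref{thm:io} work on quasi-reduced diagrams, which do
not depend on the reduction rule. Hence, they also apply to Zero-suppressed
Decision Diagrams. They apply to diagrams with more than two terminals as well,
by giving the terminals distinct values in $\F$.

Furthermore, the input is only accessed through Lem.~\ref{lem:grid}, whose proof
merely needs $P(x)$ to be a sum over the paths that are consistent with $x$. So,
the input may be a nondeterministic layered diagram with $O(W)$ arcs per level,
as long as each assignment has at most one accepting path. That is, the same
bounds hold for turning an unambiguous layered automaton for binary words of
length $n$ into the minimal deterministic layered automaton for its language,
for the reversed language, or for any other permutation of the positions.

\end{document}
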